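# Screened Expansions: (2+ε)-approximate minimal partitions for convex data terms with polylogarithmically many graph cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

We give working set algorithms for the minimal partition problem (the Potts or piecewise constant Mumford–Shah model) on an arbitrary weighted graph, with a nonnegative separable data term. With $L$ gray levels, α-expansion reaches a factor 2 but needs $L$ graph cuts per cycle. For unimodal data terms, we reach a factor $2+\varepsilon$ with cuts whose total size is $O(\log L\,(\log\log L+\varepsilon^{-2}))$ times that of the graph. For convex data terms, polylogarithmically many cuts suffice to confine the factor $2+\varepsilon$ to the boundary term, up to a small additive error. This also holds for least squares with real values in any fixed dimension. In that case, for fixed $\varepsilon$ and polynomially bounded integer inputs, the running time is almost linear.

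## 1 Introduction

Piecewise constant approximations of a signal on a graph are usually obtained by penalizing either the total variation or the total weight of the discontinuities. The second choice, known as the minimal partition problem, preserves contrast but is NP-hard.

The two penalties also differ in how the cost of optimization depends on the number $L$ of gray levels. With the total variation and a separable convex data term, bisection of the range of values gives the exact solution after $O(\log L)$ graph cuts (Hochbaum, 2001; Chambolle and Darbon, 2009). For minimal partitions, the standard algorithms with a constant approximation factor treat each level separately. The α-expansion algorithm (Boykov et al., 2001) solves $L$ cuts per cycle, and the linear program of Kleinberg and Tardos (2002) has $L$ variables per node. Fine quantization of real values is therefore expensive.

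Landrieu and Obozinski (2016) avoid quantization with $\ell_0$-Cut Pursuit, a greedy method that splits and merges regions. They observe that it is often faster than α-expansion, and conclude by asking for comparable guarantees. This raises a basic question: can the guarantee of α-expansion be obtained without paying for each level?

We show that it can, up to $\varepsilon$, on every weighted graph and for the separable convex data terms they consider. Our guarantees concern new algorithms, not $\ell_0$-Cut Pursuit as published. We organize the levels in a binary tree. For each range of levels, one cut computes a working set of nodes outside of which no expansion in that range needs to go. These sets overlap, but convexity forces the two halves of a range to share the gain available to the whole range. This bounds the total size of the working sets.

### 1.1 Notations

Let $G=(V,E,w)$ be an undirected graph with $n$ nodes, $m$ edges and positive weights. For disjoint $X,Y\subset V$, let $w(X,Y)$ be the weight of the edges between them, and let $\partial(X)=w(X,V\setminus X)$. The function $\partial$ is submodular, and for disjoint sets
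$$\partial(X\cup Y)=\partial(X)+\partial(Y)-2w(X,Y).\tag{1}$$
For $a\in\mathbb R^V$ we write $a(X)=\sum_{v\in X}a_v$. The volume of $X$ is $\operatorname{vol}(X)=\sum_{v\in X}(1+\deg v)$, with unweighted degrees.

Maximizing $a(X)-c\,\partial(X)$ over $X\subset U$, for $c>0$, is a minimum cut problem of size $O(\operatorname{vol}(U))$. A maximum flow gives its smallest maximizer. We say that an algorithm **uses $K$ cuts** if the sets $U$ on which it solves such problems have total volume at most $K\operatorname{vol}(V)$. In our algorithms, the number of other operations and of evaluations of the data term is linear in this total volume.

### 1.2 Problem considered

#### 1.2.1 Problem formulation

We minimize
$$Q(x)=f(x)+\Gamma(x),\qquad f(x)=\sum_{v\in V}f_v(x_v),\qquad \Gamma(x)=\sum_{uv\in E,\ x_u\ne x_v}w_{uv},$$
where $f_v\ge0$ and the regularization strength is included in $w$. The analysis of Boykov et al. (2001) shows that a local minimum $x$ of α-expansion satisfies
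$$Q(x)\le f(z)+2\Gamma(z)\quad\text{for all } z.\tag{2}$$

A function $f_v$ on $\{1,\dots,L\}$ is *unimodal* if $f_v(\beta)\le\max(f_v(\alpha),f_v(\gamma))$ whenever $\alpha\le\beta\le\gamma$. This includes convex losses and their truncations. Throughout, $L\ge4$, $0<\varepsilon\le1$ and $0<\zeta\le1/2$. All algorithms are deterministic.

**Theorem 1.** *Let each $f_v$ be unimodal on $\{1,\dots,L\}$, with a known minimizer. Using $O(\log L\,(\log\log L+\varepsilon^{-2}))$ cuts, one can compute $\hat x$ such that*
$$Q(\hat x)\le(1+\varepsilon)\big(f(z)+2\Gamma(z)\big)\quad\text{for all } z\in\{1,\dots,L\}^V.$$

In denoising, $f(z)$ contains the energy of the noise and can be far larger than $\Gamma(z)$. The coefficient 1 in (2) then matters, and our next results recover it.

**Theorem 2.** *Let each $f_v$ be convex on $\{1,\dots,L\}$, and let $x^0$ be any constant labeling. Using $O(\varepsilon^{-3}\log^3L\,\log(1/\zeta))$ cuts, one can compute $\hat x$ such that*
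$$Q(\hat x)\le f(z)+(2+\varepsilon)\Gamma(z)+\zeta f(x^0)\quad\text{for all } z\in\{1,\dots,L\}^V.$$
*If the $f_v$ and $w$ are integer valued, the additive term can be removed, with $\log(1/\zeta)$ replaced by $\log((2+f(x^0))/\varepsilon)$ in the cost.*

**Theorem 3.** *Fix $d$, and let $f_v(t)=\mu_v\|t-y_v\|^2$ with $\mu_v>0$ and $y_v\in[0,1]^d$. Using $O(\varepsilon^{-2d-1}\log^4(1/\zeta))$ cuts, one can compute $\hat x$ such that*
$$Q(\hat x)\le f(z)+(2+\varepsilon)\Gamma(z)+\zeta\mu(V)\quad\text{for all } z\in(\mathbb R^d)^V.$$

None of these bounds depends on the number of regions of the solution.

#### 1.2.2 Decomposition of the gain

Given a current labeling $x$, let $b_v$ be half the weight of the edges at $v$ that $x$ cuts, so that $b(V)=\Gamma(x)$. Set $\Delta_v(t)=f_v(t)-f_v(x_v)$ and $\Delta(X,t)=\sum_{v\in X}\Delta_v(t)$. We estimate the gain of giving the value $t$ to a set $X$ by
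$$e(X,t)=b(X)-\Delta(X,t)-\partial(X).$$

Suppose that $x^+$ is obtained by giving values $t_i$ to disjoint sets $X_i$. An edge cut by $x^+$ either leaves some $X_i$, or avoids all of them and was already cut by $x$. Hence
$$Q(x)-Q(x^+)\ge\sum_i e(X_i,t_i).\tag{3}$$
If instead $V_t=\{v:z_v=t\}$ are the level sets of any labeling $z$, then
$$\sum_t e(V_t,t)=Q(x)-f(z)-2\Gamma(z).\tag{4}$$
So a violation of (2) implies that profitable disjoint moves exist. The difficulty is to find them without solving a cut on the whole graph for each value.

### 1.3 Related work

The comparison (4) is the one behind α-expansion. For arbitrary data terms, the factor 2 is optimal under the Unique Games Conjecture (Manokaran et al., 2008), and reading the data already takes $nL$ operations. Li et al. (2016) survey the complexity of these energies. Hierarchical fusion (Veksler, 2015) reaches a factor $O(\log L)$ with $L-1$ cuts.

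Several methods use only $O(\log L)$ cuts. Bisection extends from the total variation to tree metrics (Felzenszwalb et al., 2010). LogCut (Lempitsky et al., 2007) is a heuristic that sets the labels bit by bit. For the Potts model, Gridchyn and Kolmogorov (2013) compute part of an optimal labeling, which may be empty. In the special case of multiway cut, the isolating cuts of Dahlhaus et al. (1994) give a factor 2 and can all be found with logarithmically many flows (Li and Panigrahi, 2020; Abboud et al., 2021). These last results rely on the sets attached to different labels being disjoint, which fails for expansions. We know of no earlier constant factor guarantee on general graphs, even for scalar least squares, with a number of cuts polylogarithmic in $L$.

Three ingredients of our method have precedents. Bounding each data term by its minimum over a range is the relaxation used in branch-and-mincut (Lempitsky et al., 2008). The safety of our screening is an instance of the monotonicity of submodular minimizers (Topkis, 1978). Volume penalties are used to localize flows by Orecchia and Zhu (2014). Our main new tool is Proposition 2, which bounds the work over the entire tree.

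## 2 A working set algorithm for expansions

We describe a procedure, the *sweep*, which tries every value once and is shared by the three theorems. Proofs of the propositions are collected in the appendix.

### 2.1 A tree of ranges

We may assume $L=2^D-1$. Otherwise, extend each $f_v$ to the right with slope $\max(0,f_v(L)-f_v(L-1))$, and clip the output at $L$. The extension preserves unimodality and convexity, and clipping does not increase $Q$.

A *range* of depth $\ell\in\{0,\dots,D-1\}$ is an open dyadic subinterval $R$ of $(0,2^D)$ of length $|R|=2^{D-\ell}$. Its *label* $\gamma_R$ is its midpoint, and its children are its two halves. Each of $1,\dots,L$ is the label of exactly one range.

The sweep has parameters $c>0$ and $\eta\ge0$. For each range $R$ it is given:

- a *score* $s_v^R$ for each node, which rewards giving it the value $\gamma_R$;
- a set $T_R$ of *exempt* nodes, contained in the exempt set of the parent of $R$;
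- a *bound* $u_v^R$ for each $v\notin T_R$.

These quantities are evaluated only when needed. For $v\notin T_R$ we require $s_v^R\le u_v^R$ and, if $R$ has children $R',R''$,
$$\max(u_v^{R'},u_v^{R''})\le u_v^R,\qquad \min(u_v^{R'},u_v^{R''})\le s_v^R.\tag{5}$$
The second inequality is where unimodality enters. Exempt nodes are only used in Section 3.

For $R$ of depth $\ell$, define
$$\begin{aligned}
g_R(X)&=s^R(X)-c\,\partial(X)-\ell\eta\operatorname{vol}(X),\\
\bar g_R(Y)&=u^R(Y)-c\,\partial(Y)-\ell\eta\operatorname{vol}(Y),\\
h_R(Y)&=\bar g_R(Y)+2c\,w(Y,T_R),
\end{aligned}$$
where $Y\cap T_R=\emptyset$. The volume penalty increases by $\eta$ at each depth.

> **Algorithm 1: Sweep**
>
> Initialize $Z\leftarrow\emptyset$.
>
> For each range $R$, by increasing depth, with $U$ the working set of its parent ($U=V$ at the root):
>
> 1. *Screen.* Let $Y_R$ be the smallest maximizer of $h_R$ among subsets of $U\setminus(T_R\cup Z)$. The working set of $R$ is $U_R=Y_R\cup T_R$.
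> 2. *Select.* Let $X_R$ maximize $g_R$ among subsets of $U_R\setminus Z$.
> 3. *Freeze.* Set $Z\leftarrow Z\cup X_R$.
>
> Give the value $\gamma_R$ to $X_R$, for every $R$.

If $U_R=\emptyset$, all sets attached to descendants of $R$ are empty. The implementation skips these ranges, and the analysis treats them as visited. The cuts solved thus have total volume at most
$$\operatorname{vol}(V)+3\sum_R\operatorname{vol}(U_R).\tag{6}$$

### 2.2 Safety and size of the working sets

Screening never hides a profitable move.

**Proposition 1.** *At any time after $R$ has been visited, $g_R(X)\le0$ for every $X\subset V\setminus Z$.*

Let $H_R=h_R(Y_R)\ge0$ be the optimistic gain of $R$. This quantity pays both for the gains of the children of $R$ and for the volume of their working sets.

**Proposition 2.** *Let $R',R''$ be the children of $R$, and set $Y'=Y_{R'}\setminus T_R$ and $Y''=Y_{R''}\setminus T_R$. Then*
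$$\bar g_{R'}(Y')+\bar g_{R''}(Y'')+\eta\big(\operatorname{vol}(Y')+\operatorname{vol}(Y'')\big)\le H_R.$$

Without exempt nodes, the first two terms are $H_{R'}$ and $H_{R''}$. The inequalities then telescope over the tree:
$$\eta\sum_{R\ne\mathrm{root}}\operatorname{vol}(U_R)\le H_{\mathrm{root}}.\tag{7}$$

### 2.3 Unimodal data terms

Let $0<\delta\le1/4$, and suppose $Q(x)>0$, since otherwise $x$ is optimal. Give each node the price $p_v=f_v(x_v)+b_v$, so that $p(V)=Q(x)$. We run the sweep with $T_R=\emptyset$, $c=1$ and
$$s_v^R=(1-\delta)p_v-f_v(\gamma_R),\qquad u_v^R=(1-\delta)p_v-\min_{t\in R\cap\mathbb Z}f_v(t),\qquad \eta=\frac{\delta Q(x)}{D\operatorname{vol}(V)}.$$
The minimum is attained at the integer of $R$ closest to the known minimizer of $f_v$. Condition (5) holds because $\gamma_R$ lies between any point of $R'$ and any point of $R''$. Since $H_{\mathrm{root}}\le Q(x)$, (6) and (7) show that the sweep uses $O(D/\delta)$ cuts.

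Let $Q^\circ=\min_z f(z)+2\Gamma(z)$.

**Proposition 3.** *The output $x^+$ of this sweep satisfies*
$$Q(x)-Q(x^+)\ge\frac\delta2\,\max\big(0,(1-2\delta)Q(x)-Q^\circ\big).$$

**Proposition 4.** *Using $D$ cuts, one can compute $x$ with $Q(x)\le(D+1)\min Q$.*

*Proof of Theorem 1.* Since $(1-2\delta)(1+4\delta)\ge1$, each sweep multiplies the positive part of $Q(x)-(1+4\delta)Q^\circ$ by at most $1-\delta/4$. Start from Proposition 4 with $\delta=1/4$. After $O(\log D)$ sweeps, $Q(x)\le(1+8\delta)Q^\circ$.

Now halve $\delta$ repeatedly until $8\delta\le\varepsilon$. After each halving, $\lceil5/\delta\rceil$ sweeps reduce the excess over $(1+4\delta)Q^\circ$ from at most $12\delta Q^\circ$ to at most $4\delta Q^\circ$. This restores the bound $(1+8\delta)Q^\circ$ using $O(D/\delta^2)$ cuts. The total is $O(D\log D+D/\varepsilon^2)$. ∎

## 3 Removing the loss on the data term

Section 2.3 discounts the whole energy, which causes an error proportional to $f$. We now discount only the boundary. This is possible because the level sets of the current labeling interact only through edges that are already cut.

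We treat two settings together.

- **(C)** is the setting of Theorem 2, with the tree of Section 2.1. We put $\Lambda=\{1,\dots,L\}$.
- **(LS)** is the setting of Theorem 3. The ranges are the boxes of depths $0,\dots,D-1$ obtained by halving $[0,1]^d$ along the coordinates in cyclic order. The label $\gamma_R$ is the center of $R$, $|R|$ is its diameter, and $\Lambda$ is the set of centers of the leaves.

Propositions 1 and 2 do not use the geometry of the ranges, so they apply to both. In (C) we put $d=1$. We fix $0<\delta\le1/33$ and $\tau=\delta/1280$.

### 3.1 Near and far level sets

Let $x$ be the current labeling, whose values are labels of ranges. Let $A$ be a level set of $x$, with value $x_A$. We say that $A$ is *near* $R$ if $\operatorname{dist}(x_A,R)<|R|/\tau$, and *far* from $R$ otherwise.

Every level set is near the root, and if it is near $R$ then it is near the parent of $R$. It is near $O(\tau^{-d})$ ranges of each depth, hence near at most $\kappa=O(D\delta^{-d})$ ranges in total. We call their labels the *trial values* of $A$.

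Suppose that $A$ is far from $R$. Let $P$ be the first range on the path from the root to $R$ from which $A$ is far. We define an *anchor* $a$ and, for $v\in A$ and values $t$ in the closure of $P$, a surrogate $\tilde\Delta_v(t)$ for $\Delta_v(t)$.

- In (C), $a$ is the endpoint of $P$ closest to $x_A$, and
$$\tilde\Delta_v(t)=\Delta_v(t)-\theta(t)\Delta_v(a),\qquad \theta(t)=\frac{|t-a|}{|a-x_A|}\in[0,\tau].$$
- In (LS), $a$ is the label of the parent of $P$, and $\tilde\Delta_v(t)=\Delta_v(a)$.

In both cases $a$ is the label of a proper ancestor of $P$, so it is a trial value of $A$.

In (C), the function $t\mapsto\Delta_v(t)-\frac{t-x_A}{a-x_A}\Delta_v(a)$ is convex and vanishes at $x_A$ and at $a$. Beyond $a$, it is therefore nonnegative and nondecreasing in the distance to $x_A$. It follows that $\tilde\Delta_v$ is nondecreasing in the distance to $x_A$, and that
$$\tilde\Delta_v(t)\ge\Delta_v(a),\qquad \Delta_v(t)\ge(1+\theta(t))\Delta_v(a).\tag{8}$$

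### 3.2 Splitting and sweeping

Let $W(X)$ be the weight of the edges that leave $X$ and are not cut by $x$. The *parts* of $X$ are its intersections with the level sets of $x$. Then $W$ is additive over parts, and
$$W(X)\le\partial(X)\le W(X)+2b(X).\tag{9}$$

A *round* computes two candidates from $x$ and keeps the one with lower energy.

**Split.** For each level set $A$, compute
$$\rho_A=\max\{-\Delta(S,a)-W(S):\ S\subset A,\ a\text{ a trial value of }A\},$$
and apply a maximizing move. As in Cut Pursuit, these problems are independent across level sets. The step uses $\kappa$ cuts and decreases $Q$ by at least $\rho=\sum_A\rho_A$.

**Sweep.** Run Algorithm 1 with $c=1+\delta$ and $\eta=\delta\Gamma(x)/(D\operatorname{vol}(V))$. Let $T_R$ be the union of the level sets near $R$. For $v\in T_R$, set
$$s_v^R=(1-\delta)b_v-\Delta_v(\gamma_R).$$
For $v$ in a level set $A$ far from $R$, set
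$$s_v^R=(1-\delta)b_v-\tilde\Delta_v(\gamma_R),\qquad u_v^R=(1-\delta)b_v-\tilde\Delta_v(t),$$
where $t$ is the point of the closure of $R$ closest to $x_A$.

The requirements of Section 2.1 hold. In (LS) the surrogate is constant. In (C) it is monotone, and the bound of the child farther from $x_A$ equals $s_v^R$.

**Proposition 5.** *A round uses $O(\kappa D/\delta)$ cuts.*

The surrogate can be inaccurate at individual nodes. However, the trial values already visited force its errors to cancel on the sets that matter. For a range of depth $\ell$, put
$$M(S)=2W(S)+4b(S)+\ell\eta\operatorname{vol}(S).$$

**Proposition 6.** *Let $A$ be far from $R$, and let $S\subset A$ contain no node frozen before $R$ is visited. If one of $\Delta(S,\gamma_R)$ and $\tilde\Delta(S,\gamma_R)$ is at most $M(S)$, then they differ by at most $\delta M(S)/8$.*

This gives a progress bound in which the data term is not discounted.

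**Proposition 7.** *Let $x^+$ be the output of a round, and let $K=6/\delta+2\kappa$. Then $Q(x^+)\le Q(x)$ and, for every $z\in\Lambda^V$,*
$$Q(x)-5\delta\Gamma(x)-f(z)-(2+3\delta)\Gamma(z)\le K\big(Q(x)-Q(x^+)\big).$$

### 3.3 Convergence

*Proof of Theorems 2 and 3.* Take $\delta=\varepsilon/33$. Starting from a constant $x^0$, run the rounds with the inflated weights $w'=w/(1-10\delta)$, and return the iterate with the smallest original energy $Q$. Let $\Gamma'$ and $Q'$ refer to $w'$, and put
$$Q^\circ=\min_{z\in\Lambda^V}f(z)+(2+3\delta)\Gamma'(z)\ \le\ \min_{z\in\Lambda^V}f(z)+(2+\varepsilon)\Gamma(z).$$
Since $Q'-5\delta\Gamma'=(Q'+Q)/2$, Proposition 7 gives
$$\tfrac12\big(Q'(x)-Q^\circ\big)+\tfrac12\big(Q(x)-Q^\circ\big)\le K\big(Q'(x)-Q'(x^+)\big).$$
As long as $Q(x)>Q^\circ$, each round therefore multiplies $Q'(x)-Q^\circ$ by at most $1-1/(2K)$. We have $Q\le Q'$ and $Q'(x^0)=f(x^0)$. After $\lceil2K\log(1/\zeta)\rceil$ rounds, the returned labeling thus satisfies $Q(\hat x)\le Q^\circ+\zeta f(x^0)$. By Proposition 5, the algorithm uses $O(\varepsilon^{-2d-1}D^3\log(1/\zeta))$ cuts.

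This proves the first statement of Theorem 2. For integer data, apply it with $\varepsilon/2$ and $\zeta=\varepsilon/(2+2f(x^0))$. The additive term is then less than $\varepsilon/2$. It is absorbed by $\frac\varepsilon2\Gamma(z)$ when $\Gamma(z)\ge1$, and by integrality when $\Gamma(z)=0$.

For Theorem 3, let $x^0$ be the center of the cube, so that $f(x^0)\le d\,\mu(V)$, and use $\zeta/(2d)$ in place of $\zeta$. Choose $D=O(\log(1/\zeta))$ so that the leaves have squared diameter at most $\zeta/2$. Given any real $z$, replace its value on each level set by the center of a leaf containing the weighted mean of $y$ on that set. This gives a labeling in $\Lambda^V$. It does not increase $\Gamma$, and it increases $f$ by at most $\zeta\mu(V)/2$. ∎

## 4 Consequences for least squares

### 4.1 Running time

A maximum flow in a graph with $k$ edges and integer capacities at most $C$ can be computed deterministically in time $k^{1+o(1)}\log^{O(1)}C$ (van den Brand et al., 2023).

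**Corollary 1.** *Fix $d$, $\varepsilon$ and $q\ge1$. Let $f_v(t)=\mu_v\|t-y_v\|^2$, where the masses, the edge weights and the coordinates of the $y_v$ are positive integers at most $n^q$. In time $(n+m)^{1+o(1)}$, one can compute $\hat x$ such that*
$$Q(\hat x)\le f(z)+(2+\varepsilon)\Gamma(z)+n^{-q}\quad\text{for all } z\in(\mathbb R^d)^V.$$

*Proof.* We may take $\varepsilon$ rational. Rescale the data into the unit cube by a power of two, and scale the masses so that $Q$ is unchanged. Apply Theorem 3 with $\zeta=n^{-O(1)}$, which uses $O(\log^4n)$ cuts. In each of them, the capacities are polynomially bounded rationals with a common polynomially bounded denominator. ∎

### 4.2 Denoising

Fan and Guan (2018) showed that α-expansion on a fine grid of values has the statistical guarantees of exact $\ell_0$ penalization. Because Theorem 3 keeps the coefficient 1 on $f$, a bound of the same kind holds for our algorithm.

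**Corollary 2.** *Let $G$ be connected with $m\ge3$. Let $y=x^\star+\xi$, where $x^\star\in\mathbb R^V$ cuts $k$ edges and $\xi\sim\mathcal N(0,\sigma^2I)$. Using $O(\log^4(2+nr/\sigma))$ cuts, where $r=\max y-\min y$, one can compute from $y$ and $\sigma$ an estimate such that, with probability at least $1-1/m$,*
$$\|\hat x-x^\star\|^2\le64\,\sigma^2(2k+1)\log m.$$

*Proof.* Take unit masses and edge weights $\lambda=16\sigma^2\log m$. After rescaling, Theorem 3 with $\varepsilon=1$ gives $Q(\hat x)\le f(x^\star)+3\lambda k+\lambda$ within the stated cost.

For $F\subset E$, let $P_F$ project onto the signals that are constant on the components of $G-F$. Its rank is at most $|F|+1$. We use the bound $\Pr(\chi^2_j\ge2j+3t)\le e^{-t}$ (Laurent and Massart, 2000) with $t=2(|F|+1)\log m$. By a union bound, $2\|P_F\xi\|^2\le\lambda(|F|+1)$ for all $F$, with probability at least $1-1/m$.

On this event, if $\hat x$ cuts $\hat k$ edges and $\omega=\hat x-x^\star$, then
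$$\|\omega\|^2+\lambda\hat k\le2\langle\xi,\omega\rangle+3\lambda k+\lambda\le\tfrac12\|\omega\|^2+\lambda(\hat k+k+1)+3\lambda k+\lambda.$$
Rearranging gives the claim. ∎

## 5 Conclusion

For separable convex data terms, the guarantee of α-expansion can be approached on any weighted graph at a cost polylogarithmic in the number of levels and in the accuracy. For a plain factor $2+\varepsilon$ with $\varepsilon$ fixed, the cost is within a factor $O(\log\log L)$ of that of bisection for the total variation.

Our results are theoretical: we have not implemented the algorithms, and the constants of Section 3 are large. We do not claim that the factor 2 is optimal for convex data terms. Natural next steps are to reduce the exponential dependence on $d$ and to treat other non-convex penalties.

## Appendix: proofs of the propositions

**Proof of Proposition 1.** Let $R$ have depth $\ell$, and let $P$ be a range of depth $i\le\ell$ on the path from the root to $R$. Suppose that $X\subset V\setminus Z$ lies in the working set of the parent of $P$. We claim that $g_R(X)\le g_R(X\cap U_P)$.

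Put $B=X\setminus U_P$. This set avoids $T_P$, so $s_v^R\le u_v^R\le u_v^P$ on $B$. Since $Z$ only grows, $Y_P\cup B$ was feasible when $Y_P$ was chosen. By (1),
$$\begin{aligned}
g_R(X)-g_R(X\cap U_P)&=s^R(B)-c\,\partial(B)+2c\,w(B,X\cap U_P)-\ell\eta\operatorname{vol}(B)\\
&\le u^P(B)-c\,\partial(B)+2c\,w(B,U_P)-i\eta\operatorname{vol}(B)\\
&=h_P(Y_P\cup B)-h_P(Y_P)\ \le\ 0.
\end{aligned}$$

Applying the claim along the path, we may assume $X\subset U_R\setminus Z$. Then $X$ is disjoint from $X_R$, and $X\cup X_R$ was feasible when $X_R$ was chosen. Hence $g_R(X)+g_R(X_R)\le g_R(X\cup X_R)\le g_R(X_R)$. ∎

**Proof of Proposition 2.** Both $Y'$ and $Y''$ lie in $U_R\setminus T_R=Y_R$. Applying (5) node by node gives
$$u^{R'}(Y')+u^{R''}(Y'')\le u^R(Y'\cup Y'')+s^R(Y'\cap Y'').$$
The function $\partial$ is submodular, $\operatorname{vol}$ is modular, and the children have depth one more than $R$. The left side of the proposition is therefore at most
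$$\bar g_R(Y'\cup Y'')+g_R(Y'\cap Y'').$$
The first term is at most $h_R(Y'\cup Y'')\le H_R$. The second is nonpositive by Proposition 1, because $Y'\cap Y''$ was unfrozen just after the visit of $R$. ∎

**Proof of Proposition 3.** Each selected set has $g_R(X_R)\ge0$. This gives $e(X_R,\gamma_R)\ge\delta p(X_R)$ and, since $f_v\ge0$, also $\partial(X_R)\le p(X_R)$. For the final set $Z$, (3) and subadditivity of $\partial$ yield
$$Q(x)-Q(x^+)\ge\delta p(Z),\qquad \partial(Z)\le p(Z).$$

Let $z$ attain $Q^\circ$, with level sets $V_t$. Apply Proposition 1 to $V_t\setminus Z$ at the range with label $t$, and sum over $t$. Since $\sum_t\partial(V_t\setminus Z)\le2\Gamma(z)+\partial(Z)$, we get
$$(1-\delta)\big(Q(x)-p(Z)\big)\le f(z)+2\Gamma(z)+\partial(Z)+\delta Q(x).$$
Thus $2p(Z)\ge(1-2\delta)Q(x)-Q^\circ$. ∎

**Proof of Proposition 4.** Maintain an interval of labels $I_v$ for each node, initially $\{1,\dots,L\}$. At each step, halve every interval that is not a singleton. Among the nodes sharing an interval, choose their new intervals $I'_v$ so as to minimize $\sum_v\min_{I'_v}f_v$ plus the weight of the edges newly separated. These groups are disjoint, so a step uses one cut. After $D$ steps all intervals are singletons.

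Let $\Phi$ be $\sum_v\min_{I_v}f_v$ plus the weight of all separated edges. Initially $\Phi\le\min Q$, and at the end $\Phi=Q(x)$. It suffices to show that a step increases $\Phi$ by at most $Q(z)$, for any $z$.

Let $\bar z_v$ be the point of $I_v$ closest to $z_v$. It lies between $z_v$ and any minimizer of $f_v$ on $I_v$. By unimodality,
$$f_v(\bar z_v)\le\max\big(f_v(z_v),\min_{I_v}f_v\big)\le f_v(z_v)+\min_{I_v}f_v.$$
Choosing for each $v$ the half that contains $\bar z_v$ therefore increases the first term of $\Phi$ by at most $f(z)$. The edges newly separated by this choice are all cut by $z$. The optimal choice does at least as well. ∎

**Proof of Proposition 5.** Let $R'$ be a child of $R$. Decompose $Y_{R'}$ into $Y'=Y_{R'}\setminus T_R$ and the sets $S_A=Y_{R'}\cap A$, where $A$ is near $R$ and far from $R'$.

On such a level set, $u_v^{R'}=(1-\delta)b_v-\Delta_v(a)$, where $a$ is the anchor. This is the score of $v$ at the proper ancestor of $R'$ with label $a$, whose volume penalty is no larger than that of $R'$. Proposition 1 at that ancestor gives $\bar g_{R'}(S_A)\le0$.

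Consider the edges that join two different sets of the decomposition, or join $Y_{R'}$ to $T_{R'}$. They are all cut by $x$ and have an end in $T_R$, so their total weight is at most $2b(T_R)$. By (1) and $c\le2$,
$$H_{R'}\le\bar g_{R'}(Y')+8b(T_R).$$
With Proposition 2, this yields
$$H_{R'}+H_{R''}+\eta\big(\operatorname{vol}(Y')+\operatorname{vol}(Y'')\big)\le H_R+16\,b(T_R).$$

We have $H_{\mathrm{root}}=0$, since $T_{\mathrm{root}}=V$, and $\sum_Rb(T_R)\le\kappa\Gamma(x)$. If $\Gamma(x)>0$, summing over the tree bounds the total volume of the sets $Y',Y''$ by $16\kappa\Gamma(x)/\eta=16\kappa D\operatorname{vol}(V)/\delta$. If $\Gamma(x)=0$, the inequality gives $H_R=0$ for all $R$ by induction, so the smallest maximizers $Y_R$ are empty.

Finally, $U_{R'}\subset Y'\cup T_R$ and $\sum_R\operatorname{vol}(T_R)\le\kappa\operatorname{vol}(V)$. The result follows from (6), after adding the $\kappa$ cuts of the split. ∎

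**Proof of Proposition 6.** Write $t=\gamma_R$ and $M=M(S)$, and let $P$ and $a$ be as in Section 3.1. Let $a'$ be the label of any range that $A$ is near and whose depth is less than that of $R$. Proposition 1 and (9) give
$$\Delta(S,a')\ge-M.\tag{10}$$
In particular, this holds for $a'=a$.

*Setting (C).* The hypothesis and (8) imply $\Delta(S,a)\le M$. Hence the difference $\theta(t)\Delta(S,a)$ has absolute value at most $\tau M$.

*Setting (LS).* Assume $S\neq\emptyset$, and translate so that $x_A=0$. Let $\bar y$ be the weighted mean of $y$ on $S$, so that for every value $t'$
$$\Delta(S,t')=\mu(S)\big(\|t'-\bar y\|^2-\|\bar y\|^2\big).\tag{11}$$
Put $\nu=\sqrt{M/\mu(S)}$ and $r=\max(\|t\|,\|\bar y\|)$. The parent of $P$ has diameter at most $2|P|\le2\tau\|t\|$. In particular, $\|t-a\|\le2\tau r$.

Follow a branch of boxes containing $\bar y$ from the root to the depth of the parent of $P$. Let $a'$ be the label of the last box on it that $A$ is near. If this box ends the branch, its diameter is at most $2\tau\|t\|$. Otherwise $A$ is far from the next box, and the diameter is at most $2\tau\|\bar y\|$. In both cases $\|a'-\bar y\|\le2\tau r$, so (10) and (11) give
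$$\|\bar y\|\le\nu+2\tau r.$$

By the hypothesis and (11), one of $t$ and $a$ is within $\|\bar y\|+\nu$ of $\bar y$. Thus $\|t\|\le2\|\bar y\|+\nu+2\tau r$. It follows that $r\le3\nu+6\tau r$, and so $r\le4\nu$. We conclude that
$$|\Delta(S,t)-\Delta(S,a)|\le\mu(S)\,\|t-a\|\,\|t+a-2\bar y\|\le10\tau\mu(S)r^2\le160\tau M=\delta M/8.\qquad∎$$

**Proof of Proposition 7.** Let $Z$ be the final frozen set of the sweep.

*Step 1: the gain of the sweep.* Let $S$ be a part of $X_R$ in a level set far from $R$. All edges between $S$ and $X_R\setminus S$ are cut by $x$, so they weigh at most $2b(S)$. Since removing $S$ does not increase $g_R$,
$$\tilde\Delta(S,\gamma_R)\le(1-\delta)b(S)+2(1+\delta)b(S)\le M(S).$$
Proposition 6 therefore applies to every such part. As $M$ is additive over parts and $g_R(X_R)\ge0$,
$$e(X_R,\gamma_R)\ge\delta b(X_R)+\delta\,\partial(X_R)+\ell\eta\operatorname{vol}(X_R)-\tfrac\delta8M(X_R)\ge\tfrac\delta2\big(b(X_R)+\partial(X_R)\big).$$
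By (3), and since the round keeps the better candidate,
$$Q(x)-Q(x^+)\ge\max\Big(\rho,\ \tfrac\delta2\big(b(Z)+\partial(Z)\big)\Big)\ge0.\tag{12}$$

*Step 2: cutting the competitor along $Z$.* Let $V_t$ be the level sets of $z$. By (1) and (4),
$$Q(x)-f(z)-2\Gamma(z)\le\sum_te(V_t\setminus Z,t)+\sum_te(V_t\cap Z,t)+2\partial(Z).\tag{13}$$
Put $B=2\Gamma(z)+\partial(Z)$. Both $\sum_tW(V_t\setminus Z)$ and $\sum_tW(V_t\cap Z)$ are at most $B$.

*Step 3: the unfrozen nodes.* Let $R$ be the range with label $t$. Remove from $V_t\setminus Z$, one at a time, each part $S$ with $\Delta(S,t)>M(S)$. A removal increases $e(\cdot,t)$ by at least $\Delta(S,t)-3b(S)\ge0$. Call the remaining set $X$, and note that $W(X)\le W(V_t\setminus Z)$.

Proposition 6 applies to the far parts of $X$, and $g_R(X)\le0$ by Proposition 1. With (9), we obtain
$$\begin{aligned}
e(V_t\setminus Z,t)\le e(X,t)&\le\delta b(X)+\delta\,\partial(X)+D\eta\operatorname{vol}(X)+\tfrac\delta8M(X)\\
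&\le\tfrac72\delta\, b(X)+\tfrac54\delta\,W(X)+\tfrac32D\eta\operatorname{vol}(X).
\end{aligned}$$
These sets $X$ are disjoint for different $t$, and $D\eta\operatorname{vol}(V)=\delta\Gamma(x)$. Hence
$$\sum_te(V_t\setminus Z,t)\le5\delta\Gamma(x)+\tfrac54\delta B.\tag{14}$$

*Step 4: the frozen nodes.* We first show that for every nonempty $S\subset A$ and $t\in\Lambda$, there are a trial value $a$ of $A$ and $\theta\in[0,\tau]$ such that
$$\Delta(S,t)\ge(1+\theta)\Delta(S,a).\tag{15}$$
In (C), take $a=t$ if $t$ is a trial value, and use (8) otherwise.

In (LS), use the notation of (11). Follow a branch of boxes containing $\bar y$ down to a leaf, and let $a$ be the label of the last box that $A$ is near. If this box is the leaf, then $a$ is a point of $\Lambda$ closest to $\bar y$, and $\theta=0$ works. Otherwise $\|a-\bar y\|\le2\tau\|\bar y\|$. Since $(1+\tau)(1-4\tau^2)\ge1$, we then have
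$$(1+\tau)\Delta(S,a)\le-\mu(S)\|\bar y\|^2\le\Delta(S,t).$$
This proves (15).

Apply (15) to each nonempty set $S=V_t\cap Z\cap A$. It gives
$$-\Delta(S,t)-W(S)\le2\max\big(0,-\Delta(S,a)-W(S)\big)+\tau W(S).$$
Fix $A$ and $a$, and consider the sets $S$ assigned to them for which the maximum is positive. They are disjoint, and their union is feasible in the definition of $\rho_A$. Since $W$ is subadditive, their values $-\Delta(S,a)-W(S)$ sum to at most $\rho_A$. Each $A$ has at most $\kappa$ trial values, and $\partial\ge W$. Therefore
$$\sum_te(V_t\cap Z,t)\le b(Z)+2\kappa\rho+\tau B.\tag{16}$$

*Step 5: conclusion.* Combining (13), (14) and (16), and using $\tau\le\delta/4$,
$$Q(x)-5\delta\Gamma(x)-f(z)-(2+3\delta)\Gamma(z)\le b(Z)+3\partial(Z)+2\kappa\rho.$$
By (12), the right side is at most $(6/\delta+2\kappa)(Q(x)-Q(x^+))$. ∎
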